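# Sharp Period Bounds for Nonexpansive Credal Dynamics: A Proof of Nussbaum's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a closed family of credal sets determined by the upper expectations of $n$ observables, and an update that does not increase the largest discrepancy between these expectations. We prove that every trajectory approaches a cycle of length at most $2^n$, and that this bound is optimal. The underlying theorem is that every periodic point of a sup-norm nonexpansive self-map of a subset of $\mathbb R^n$ has period at most $2^n$. This was conjectured by Nussbaum in 1990; the best earlier bound known to us has order $3^n/\sqrt n$. More generally, a compact subset of $\ell_\infty^n$ with a transitive abelian group of isometries has at most $2^n$ points. Consequently, arbitrary switching among commuting nonexpansive updates produces at most $2^n$ cluster points. The proof moves the orbit into general position inside its tight span and then assigns distinct $n$-bit words to its points.

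**Keywords.** Fixed point theory; credal sets; support coordinates; nonexpansive maps; periodic points; tight span.

## 1. Introduction

A credal set on a compact metric space $X$ is a nonempty, convex, weakly closed set of Borel probability measures. It is described by its upper expectations
$$h_{\mathcal P}(u)=\max_{P\in\mathcal P}\int u\,dP,\qquad u\in C(X),$$
which we call its support coordinates. Many standard models need only finitely many of them. Examples are probability intervals, belief functions and possibility measures on a finite label space.

An *update* is a self-map $F$ of a family of credal sets. It generates the *autonomous* dynamics $\mathcal P_{m}=F(\mathcal P_{m-1})$. A sequence of updates generates the *nonautonomous* dynamics $\mathcal P_m=F_m(\mathcal P_{m-1})$. Caprio, Chen, Chau and Muandet [4] ask when such trajectories stabilize. They obtain convergence when updates strictly reduce distances, or when two monotone comparison trajectories have the same limit.

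We study updates that merely do not increase distances, with no assumption of monotonicity or convexity. Trajectories may then oscillate forever, and the problem is to determine how much oscillation is possible.

In $n$ support coordinates, this is a classical problem of fixed point theory. A map $F:D\to D$, with $D\subseteq\mathbb R^n$, is *nonexpansive* if $\|F(x)-F(y)\|_\infty\le\|x-y\|_\infty$. When $D$ is compact, every trajectory approaches a periodic orbit [15, 17, 18]. The vertices of a cube are equidistant, so the period $2^n$ occurs. Nussbaum [15] conjectured that no larger period is possible; see also [11, Chapter 4].

**Main Contributions.** We prove the conjecture and derive its consequences for credal dynamics.

(i) Any finite subset of $\ell_\infty^n$ with a transitive abelian group of isometries can be replaced by another one, with the same cardinality and in the same space, whose equality cases in the triangle inequality are bipartite and invariant under changes of sign. This is Theorem 9 in Section 4.

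(ii) A set with these two properties injects into $\{0,1\}^n$. Hence every compact subset of $\ell_\infty^n$ with a transitive abelian group of isometries has at most $2^n$ points, and Nussbaum's conjecture holds in every dimension. These are Theorems 11 and 12 in Section 5.

(iii) On a credal family determined by $n$ support coordinates, commuting nonexpansive updates yield at most $2^n$ cluster points under any switching sequence. Autonomous trajectories approach cycles of length at most $2^n$. For cores of 2-alternating capacities with the Hausdorff total variation distance, we find the exact set of possible periods. These results are in Section 6.

Section 2 reviews earlier work, Section 3 reduces the dynamics to a finite geometric problem, and Section 7 concludes. The proofs of (i) and (ii) are self-contained.

## 2. Related Work

The question comes from two literatures, on credal dynamics and on nonexpansive maps. The proof draws on a third, on injective metric spaces.

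**Credal Fixed Points and Imprecise Markov Chains.** The hyperspace framework and the support coordinates are taken from [4]. Upper transition operators on a finite state space are sup-norm nonexpansive, and their limit behavior is studied in [6]. They are also convex, monotone and additively homogeneous. For maps with these three properties, Akian and Gaubert [2] show that the periods are exactly the orders of permutations of $n$ letters. A general credal update has none of this extra structure.

**Periods of Nonexpansive Maps.** Akcoglu and Krengel [1] proved asymptotic periodicity for the $\ell_1$ norm, and Weller [18] extended it to polyhedral norms. For the sup norm, bounds depending only on $n$ were given by Nussbaum [15] and Sine [17]. Blokhuis and Wilbrink [3] obtained $(2n)^n$, and Martus [14] obtained $n!\,2^n$. Lyons and Nussbaum [13] studied sets with a transitive abelian group of isometries and verified the conjecture for $n\le3$.

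The closest earlier result is due to Lemmens and Scheutzow [12], who proved the bound $\max_k 2^k\binom nk$, of order $3^n/\sqrt n$. They label a point according to whether, in each coordinate, it is the upper end of an inextensible pair, the lower end, or neither. Our encoding starts from this idea, and the new work consists in removing the third symbol. The reduction and the finiteness argument in Section 3 are adapted from [12, 13, 15].

**Tight Spans.** The tight span, or injective hull, was introduced by Isbell [9] and Dress [7]. Its embedding property, its canonical retraction, and the description of its cells by equality graphs are standard [7, 10]. Lemmas 6 and 7 belong to this theory, and we include proofs. Our contribution begins with their consequences for a generic orbit of an abelian group.

## 3. Support Coordinates and Limit Sets

This section passes from credal trajectories to finite abelian groups embedded in $\ell_\infty^n=(\mathbb R^n,\|\cdot\|_\infty)$. We write $\#S$ for the cardinality of $S$.

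Let $\mathscr C_X$ be the space of credal sets on $X$, with the Hausdorff metric $d_H$ induced by a metric for weak convergence. It is compact, and each map $\mathcal P\mapsto h_{\mathcal P}(u)$ is continuous [4, Section 3].

**Definition 1 (Finitely Determined Credal Family).** A nonempty closed family $\mathscr D\subseteq\mathscr C_X$ is *determined by* $u_1,\dots,u_n\in C(X)$ if
$$J(\mathcal P)=\big(h_{\mathcal P}(u_1),\dots,h_{\mathcal P}(u_n)\big)$$
is injective on $\mathscr D$. Its *support distance* is $d_J(\mathcal P,\mathcal Q)=\|J(\mathcal P)-J(\mathcal Q)\|_\infty$.

By compactness, $J$ is a homeomorphism onto a compact subset of $\mathbb R^n$. Thus $d_J$ and $d_H$ have the same convergent sequences in $\mathscr D$. Moreover, $d_J$-nonexpansive updates correspond exactly to nonexpansive self-maps of $J(\mathscr D)$.

**Definition 2 (Invariant Configuration).** An *invariant configuration* in $\ell_\infty^n$ is an abelian group $G$ with an injective map $f=(f_1,\dots,f_n):G\to\mathbb R^n$ such that
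$$|g|:=\|f(x+g)-f(x)\|_\infty$$
does not depend on $x$. Two nonzero elements are *aligned*, written $g\sim h$, if $|g+h|=|g|+|h|$.

For distinct $x,y\in G$, write $x<_k y$ if $f_k(y)-f_k(x)=|y-x|$. In this case $x$ and $y$ are *$k$-neighbors*, with $x$ the lower one and $y$ the upper one.

The function $|\cdot|$ is even, subadditive, and positive off $0$. Any two distinct points are $k$-neighbors for at least one $k$.

**Lemma 3 (Chains and Parallelograms).** *In an invariant configuration, the following statements hold, as do their versions with $<_k$ reversed.*

*(a) If $x_0<_k\dots<_k x_m$ and $g_i=x_i-x_{i-1}$, then $|x_m-x_0|=\sum_i|g_i|$, and $g_i\sim g_j$ for all $i\ne j$.*

*(b) If $g\sim h$ and $x<_k x+g+h$, then*
$$x<_k x+g<_k x+g+h\qquad\text{and}\qquad x<_k x+h<_k x+g+h.$$

*Proof.* Part (a) is trivial for $m=1$. Otherwise, for $i\ne j$, commutativity gives
$$\sum_l|g_l|=f_k(x_m)-f_k(x_0)\le|x_m-x_0|\le|g_i+g_j|+\sum_{l\ne i,j}|g_l|\le\sum_l|g_l|,$$
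so equality holds throughout.

For (b), the increments of $f_k$ along $x,\ x+g,\ x+g+h$ are at most $|g|$ and $|h|$, and they sum to $|g|+|h|$. Both bounds are therefore attained. The same argument applies to the path through $x+h$. Replacing $f_k$ by $-f_k$ gives the reversed statements. ∎

We next show that these configurations contain all the limit sets of interest.

**Lemma 4 (Limit Sets of Commuting Maps).** *Let $D\subseteq\mathbb R^n$ be compact, and let $F_1,F_2,\dots$ be pairwise commuting nonexpansive self-maps of $D$. Let $x_0\in D$ and $x_m=F_m(x_{m-1})$. The cluster points of $(x_m)$ lie in a compact set $Z\subseteq D$ that has a transitive abelian group of isometries.*

*Proof.* Let $S$ be the uniform closure of the semigroup generated by the identity and the maps $F_m$. By the Arzelà–Ascoli theorem, $S$ is a compact commutative semigroup of nonexpansive maps. Fix a cluster point $y$, and put
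$$S_y=\{a\in S:\ bay=y\text{ for some }b\in S\},\qquad Z=\{ay:a\in S_y\}.$$
The set $S_y$ is compact, and by commutativity it is closed under composition. Hence $Z$ is compact, and every element of $S_y$ maps $Z$ into itself.

If $bay=y$, then $b\in S_y$, and $ba=ab$ fixes $cy$ for every $c\in S$. Thus $a$ and $b$ restrict to mutually inverse nonexpansive maps of $Z$, which are therefore isometries. The restrictions of the elements of $S_y$ form a transitive abelian group.

Let $z$ be any cluster point. Choose $m_i<m_i'$ with $x_{m_i}\to y$ and $x_{m_i'}\to z$. We have $x_{m_i'}=a_ix_{m_i}$ with $a_i\in S$, and a subsequential limit $a$ of $(a_i)$ satisfies $ay=z$. In the same way, $bz=y$ for some $b\in S$. Hence $z\in Z$. ∎

**Lemma 5 (Finiteness).** *A nonempty compact set $Z\subseteq\ell_\infty^n$ with a transitive abelian group of isometries is the image of a finite invariant configuration.*

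*Proof.* Let $G$ be the group, written additively, and fix $z_0\in Z$. An element of $G$ that fixes one point fixes all points. So $f(g)=gz_0$ is a bijection from $G$ to $Z$, and it is an invariant configuration. In particular, $G$ is compact for the metric $|x-y|$.

Let $x\ne y$ and $g=y-x$. Among the elements $h$ with $|g+h|=|g|+|h|$, which include $0$, choose one with $|h|$ largest. The points $x$ and $y+h$ are distinct, so they are $k$-neighbors for some $k$.

Suppose that $x<_k y+h$. Then $x<_ky$, either trivially or by Lemma 3(b). If $x$ had a lower $k$-neighbor $x-l$, Lemma 3(a) would give $|g+h+l|=|g|+|h|+|l|$. This forces
$$|h+l|=|h|+|l|>|h|\qquad\text{and}\qquad |g+h+l|=|g|+|h+l|,$$
contrary to the choice of $h$. So $y$ has a lower $k$-neighbor and $x$ has none. If instead $y+h<_kx$, the same holds with upper neighbors.

A point is therefore determined by recording, for each $k$, whether it has a lower $k$-neighbor and whether it has an upper one. Hence $\#G\le4^n$. ∎

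## 4. Tight Spans and Generic Orbits

If no two elements were aligned, no point would have both a lower and an upper $k$-neighbor, and one bit per coordinate would separate all points. We now deform the configuration so that any remaining alignments have a rigid form.

Throughout this section, $(G,f)$ is a finite invariant configuration with $\#G\ge2$. We write $d(x,y)=|x-y|$ for its original metric.

### 4.1 The Tight Span

Define
$$A=\{s\in\mathbb R^G:\ s(x)+s(y)\ge d(x,y)\text{ for all }x,y\in G\}.$$
The case $x=y$ is included, so functions in $A$ are nonnegative. A pair $(x,y)$ is *tight* for $s$ if $s(x)+s(y)=d(x,y)$. The *tight span* is
$$T=\{s\in A:\ \text{every }x\in G\text{ belongs to a tight pair}\},$$
equipped with the sup distance.

The shifts $\tau_gs=s(\cdot+g)$ preserve $A$ and $T$. For $s\in T$, put
$$|g|_s=\|\tau_gs-s\|_\infty .$$
Call $s$ *free* if $|g|_s>0$ for all $g\ne0$.

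**Lemma 6 (Classical Properties of the Tight Span).**

*(a) For $s,s'\in T$, we have $\|s-s'\|_\infty=\max_x\,(s(x)-s'(x))$.*

*(b) There is an isometric embedding $\Phi:T\to\ell_\infty^n$.*

*(c) There is a nonexpansive retraction $R:A\to T$ that commutes with all shifts.*

*(d) The function $d(0,\cdot)$ is a free point of $T$.*

*Proof.* (a) Given $x$, choose $y$ with $s'(x)+s'(y)=d(x,y)\le s(x)+s(y)$. Then $s'(x)-s(x)\le s(y)-s'(y)$. Hence $\max(s'-s)\le\max(s-s')$.

(b) Put $\Phi_k(s)=\min_x\,(f_k(x)+s(x))$. The map $\Phi$ is nonexpansive. For all $x,y$,
$$f_k(x)+s(x)\ge f_k(y)-d(x,y)+s(x)\ge f_k(y)-s(y).$$
Together with $\Phi_k(s)\le f_k(y)+s(y)$, this gives $\|\Phi(s)-f(y)\|_\infty\le s(y)$.

Given $s,s'\in T$, use (a) to choose $x$ with $s(x)-s'(x)=\|s-s'\|_\infty$. Then choose $y$ such that $(x,y)$ is tight for $s$. We obtain
$$s'(x)+\|s-s'\|_\infty+s(y)=\|f(x)-f(y)\|_\infty\le s'(x)+\|\Phi(s')-\Phi(s)\|_\infty+s(y).$$
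So $\Phi$ does not decrease distances either.

(c) For $s\in A$, set $s^*(x)=\max_y\,(d(x,y)-s(y))$ and $q(s)=(s+s^*)/2$. Then $s^*\le s$, with equality exactly when $s\in T$. Since $s(x)+s^*(y)\ge d(x,y)$ for all $x,y$, we have $q(s)\in A$. The map $q$ is nonexpansive and commutes with shifts. Its iterates $q^j(s)$ are nonnegative and decreasing, so they converge to a fixed point $R(s)\in T$. The map $R$ has the stated properties.

(d) The function $s=d(0,\cdot)$ lies in $A$ by the triangle inequality, and every pair $(x,0)$ is tight. Also $|g|_s\ge s(g)-s(0)>0$ for $g\ne0$. ∎

By part (b), every free $s\in T$ defines a new invariant configuration
$$x\longmapsto\Phi(\tau_xs). \tag{1}$$
It has the same group $G$, lies in the same space $\ell_\infty^n$, and has norm $|\cdot|_s$. To bound $\#G$, we may therefore use whichever free point is most convenient.

### 4.2 Generic Points

Consider the following finite list of equations in the unknown $s$, indexed by $x,y,x',y'\in G$:
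$$s(x)+s(y)=d(x,y),\qquad s(x)-s(y)=s(x')-s(y'). \tag{2}$$
Fix a free point $t\in T$ that satisfies as few of them as possible. Points of $T$ close to $t$ are free, and they satisfy no equation that fails at $t$. Minimality then gives:

> **(G)** Every equation in (2) that holds at $t$ holds throughout a neighborhood of $t$ in $T$.

Let $e_1,\dots,e_r$ denote the standard basis of $\mathbb R^r$.

**Lemma 7 (Local Structure at a Generic Point).** *There are $r\ge1$ and a surjection $\sigma:G\to\{\pm e_1,\dots,\pm e_r\}$ with the following properties.*

*(a) A pair $(x,y)$ is tight for $t$ if and only if $\sigma(x)=-\sigma(y)$.*

*(b) The points of $T$ near $t$ are exactly the functions $t_v=t+\langle\sigma(\cdot),v\rangle$, with $v\in\mathbb R^r$ near $0$.*

*Proof.* Let $\Gamma$ be the graph on $G$ whose edges are the tight pairs of $t$, with loops allowed. Every vertex $x$ has a nonempty set $N(x)$ of adjacent vertices.

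Fix $z$ with $t(z)>0$, so that $z\notin N(z)$. Put
$$B=N(z),\qquad C=\{x:N(x)\subseteq B\},\qquad \eta=\mathbf 1_B-\mathbf 1_C.$$
We have $z\in C$. The sets $B$ and $C$ are disjoint, because every vertex of $B$ is adjacent to $z\notin B$. An edge with one end in $C$ has its other end in $B$. Hence $\eta(x)+\eta(y)\ge0$ on every edge.

Moreover, every vertex $x$ lies on an edge where this sum is zero:

- If $x\in C$, any edge at $x$ will do.
- If $x\in B$, take the edge to $z$.
- If $x\notin B\cup C$, then $x$ is adjacent to some $y\notin B$. This $y$ is not in $C$, since $x\notin B$. So $\eta(x)=\eta(y)=0$.

It follows that $t+\varepsilon\eta\in T$ for small $\varepsilon>0$. By (G), $\eta(x)+\eta(y)=0$ on *every* edge. Since $\eta(z)=-1$, the component of $z$ is loopless and bipartite. All vertices on the side opposite to $z$ have $\eta=1$, and so they are adjacent to $z$.

We claim that $t$ never vanishes. Suppose that $t(x)=0$, so that $x$ carries a loop and $t\ge d(x,\cdot)$. Pick $z\ne x$ and $y\in N(z)$. Then
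$$0<d(x,z)\le t(z)=d(z,y)-t(y)\le d(z,y)-d(x,y)\le d(x,z).$$
Thus $t(z)>0$ and $x\in N(z)$. This puts a loop in the component of $z$, a contradiction.

The first argument therefore applies to every $z$, and each component of $\Gamma$ is complete bipartite. Number the components $1,\dots,r$, and let $\sigma$ take the values $e_i$ and $-e_i$ on the two sides of the $i$th one. This proves (a).

If $s\in T$ is near $t$, then (G) shows that $s-t$ takes opposite values at the ends of each edge. So $s=t_v$ for some $v$, and $\|v\|_\infty=\|s-t\|_\infty$. Conversely, for small $v$, passing from $t$ to $t_v$ preserves all tight pairs and all strict inequalities in the definition of $A$. Hence $t_v\in T$. ∎

**Lemma 8 (Displacement Gradients).** *For each $g\ne0$ there is a nonzero vector $\rho_g\in\mathbb R^r$, with $\rho_{-g}=\rho_g$, such that for every $x\in G$,*
$$t(x+g)-t(x)=|g|_t\quad\Longrightarrow\quad\sigma(x+g)-\sigma(x)=\rho_g. \tag{3}$$

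*Proof.* By Lemma 6(a),
$$|g|_s=\max_x\,\big(s(x+g)-s(x)\big),\qquad s\in T. \tag{4}$$
For $s$ near $t$, this maximum is attained at one of the points that are maximizers for $t$. By (G), all those points remain tied. So for every maximizer $x$ for $t$, and all small $v$,
$$|g|_{t_v}=|g|_t+\langle\sigma(x+g)-\sigma(x),v\rangle .$$
Let $\rho_g$ be the gradient of $v\mapsto|g|_{t_v}$ at $0$. Then (3) holds, and $\rho_{-g}=\rho_g$ because $|-g|_s=|g|_s$.

If $\rho_g=0$, Lemma 7(b) shows that $|g|_s$ is constant for $s\in T$ near $t$. To exclude this, take a constant function $\kappa\in A$ and put
$$s_\varepsilon=R\big((1-\varepsilon)t+\varepsilon\kappa\big),\qquad0<\varepsilon<1.$$
This is well defined because $A$ is convex. By Lemma 6(c), $s_\varepsilon\to t$ as $\varepsilon\to0$, and
$$|g|_{s_\varepsilon}\le(1-\varepsilon)|g|_t<|g|_t.$$
Hence $\rho_g\ne0$. ∎

Commutativity now restricts the possible alignments severely.

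**Theorem 9 (Alignments in a Generic Orbit).** *The nonzero elements of $G$ can be colored red and blue, with $g$ and $-g$ receiving the same color, so that whenever $g\sim h$ for the norm $|\cdot|_t$:*

*(A) $g$ and $h$ have different colors;*

*(B) $-g\sim h$ for the norm $|\cdot|_t$.*

*Proof.* Color $g$ red if $\rho_g$ has both a positive and a negative entry, and blue otherwise. By Lemma 8, $g$ and $-g$ have the same color.

Let $g\sim h$. By (4), there is $x$ with $t(x+g+h)-t(x)=|g|_t+|h|_t$. An increment of $t$ in direction $g$ is at most $|g|_t$, and likewise for $h$. Therefore
$$\begin{aligned}
t(x+g)-t(x)&=t(x+g+h)-t(x+h)=|g|_t,\\
t(x+h)-t(x)&=t(x+g+h)-t(x+g)=|h|_t.
\end{aligned} \tag{5}$$
Put $a=\sigma(x)$, $b=\sigma(x+g)$, $b'=\sigma(x+h)$ and $c=\sigma(x+g+h)$. By (3),
$$\rho_g=b-a=c-b',\qquad\rho_h=b'-a=c-b.$$
Thus $a+c=b+b'$. Also $b\notin\{a,c\}$, because both gradients are nonzero.

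A nonzero vector can be written as a sum of two signed basis vectors in at most one way, up to order. It follows that $a+c=b+b'=0$. Consequently
$$\rho_g=c+b,\qquad\rho_h=c-b,\qquad b\ne\pm c.$$
Exactly one of these two vectors has entries of opposite signs. This proves (A).

Since $b'=-b$, Lemma 7(a) shows that $(x+g,x+h)$ is tight for $t$. By translation invariance of $d$,
$$t(x+g)+t(x+h)=d(x+g,x+h)=d(x,x+h-g)\le t(x)+t(x+h-g).$$
Subtracting $2t(x)$ and using (5) gives
$$|g|_t+|h|_t\le t(x+h-g)-t(x)\le|h-g|_t .$$
The reverse inequality is subadditivity. This proves (B). ∎

**Remark 1 (Why the Orbit Must Be Moved).** Properties (A) and (B) need not hold in the original configuration. Let $g$ be the quarter turn of $\ell_\infty^2$. On the orbit of $(1,0)$ we have $|g|=1$ and $|2g|=2$, so $g\sim g$ and (A) fails. On the orbit of $(1,\varepsilon)$, with $0<\varepsilon<1$, we have $|g|=1+\varepsilon$ and $|2g|=2$, and no alignment remains.

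## 5. Binary Encoding and the Period Bound

We now use (A) and (B) to assign one bit per coordinate. A red pair will be separated no later than the first coordinate that realizes its distance. A blue pair will be separated at the last such coordinate.

**Proposition 10 (Binary Encoding).** *Suppose that an invariant configuration $(G,f)$ in $\ell_\infty^n$ has a coloring of $G\setminus\{0\}$ that is invariant under $g\mapsto-g$ and satisfies (A) and (B) for its norm. Then there is an injective map $w:G\to\{0,1\}^n$.*

*Proof.* Give the pair $\{x,y\}$ the color of $y-x$. We call a $k$-neighbor $y$ of $x$ red or blue according to the color of this pair.

Call a point *$k$-interior* if it has both a lower and an upper $k$-neighbor. Lemma 3(a) and (A) have two consequences.

First, two $k$-neighbors cannot both be $k$-interior. Otherwise there would be a $<_k$-chain of four points, and its three increments would have pairwise different colors.

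Second, at a $k$-interior point, each lower $k$-neighbor has a different color from each upper one. So all red $k$-neighbors lie on one side, and all blue ones lie on the other.

*Construction.* Define $w_1,\dots,w_n$ in this order. If $x$ is not $k$-interior, put $w_k(x)=1$ when $x$ has a lower $k$-neighbor, and $w_k(x)=0$ otherwise.

Now let $x$ be $k$-interior. Its $k$-neighbors are not $k$-interior, so the upper ones have received the bit $1$ and the lower ones the bit $0$. Thus its red $k$-neighbors share one bit, and its blue $k$-neighbors share the other. Choose $w_k(x)$ as follows.

- **Rule 1.** If $x$ has a red $k$-neighbor $x'$ with $w_j(x')=w_j(x)$ for all $j<k$, give $x$ the bit opposite to that of its red $k$-neighbors.
- **Rule 2.** Otherwise, give $x$ the bit opposite to that of its blue $k$-neighbors.

Note that if neither of two $k$-neighbors is $k$-interior, then their $k$th bits differ.

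*Red pairs.* We claim that
$$\text{if }x,x'\text{ are red }k\text{-neighbors, then }w_j(x)\ne w_j(x')\text{ for some }j\le k. \tag{6}$$
Assume that their bits agree for all $j<k$. If neither point is $k$-interior, their $k$th bits differ. If one is $k$-interior, Rule 1 applies to it, and again the $k$th bits differ. This proves (6), so $w$ separates every red pair.

*Blue pairs.* Let $\{x,y\}$ be blue, and let $k$ be the largest index for which $x$ and $y$ are $k$-neighbors. Suppose that $w_k(x)=w_k(y)$. Then one of the two points, say $x$, is $k$-interior and received its bit by Rule 1. So $x$ has a red $k$-neighbor $x'$ with
$$w_j(x')=w_j(x)\qquad\text{for all }j<k. \tag{7}$$
Write $x'=x+g$ and $y=x+h$. These points lie on opposite sides of $x$ in the order $<_k$, so $-g\sim h$ by Lemma 3(a). Property (B) gives $g\sim h$.

Choose an index $i$ for which $x$ and $x+g+h$ are $i$-neighbors. By Lemma 3(b), both $x'$ and $y$ are $i$-neighbors of $x$, and both are $i$-interior. The choice of $k$ gives $i\le k$. Moreover $i\ne k$, because $x$ is $k$-interior and so its $k$-neighbor $y$ is not.

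Thus $x$ and $x'$ are red $i$-neighbors with $i<k$, and (6) contradicts (7). Hence $w$ also separates every blue pair. ∎

**Theorem 11 (Sharp Bound for Abelian Orbits).** *A compact subset of $\ell_\infty^n$ with a transitive abelian group of isometries has at most $2^n$ points.*

*Proof.* We may assume that the set has at least two points. By Lemma 5, it is the image of a finite invariant configuration $(G,f)$. Choose $t$ as in Section 4.2. By Theorem 9, the configuration (1) with $s=t$ satisfies the hypotheses of Proposition 10. Hence $\#G\le2^n$. ∎

The isometries in Theorem 11 need only be defined on the set itself. This is what allows the theorem to be applied to nonlinear maps.

**Theorem 12 (Nussbaum's Conjecture).** *Let $D\subseteq\mathbb R^n$, and let $F:D\to D$ be nonexpansive for the sup norm. Every periodic point of $F$ has minimal period at most $2^n$.*

*Proof.* Let $Z$ be a periodic orbit with $p$ points. The restriction of $F$ to $Z$ is nonexpansive, and so is its inverse $F^{p-1}$. It is therefore an isometry, and it generates a transitive cyclic group. Theorem 11 gives $p\le2^n$. ∎

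**Example 1 (Encoding a Diamond).** Let $\mathbb Z_2^2$ act on the points
$$x_1=(1,0),\quad x_2=(0,1),\quad x_3=(-1,0),\quad x_4=(0,-1)$$
by the two diagonal reflections. Color $\{x_1,x_2\}$ and $\{x_3,x_4\}$ red, and the other pairs blue. In the first coordinate, $x_2$ and $x_4$ are interior and follow Rule 1. In the second, $x_1$ and $x_3$ are interior and follow Rule 2. The resulting words for $x_1,\dots,x_4$ are $11$, $01$, $00$ and $10$.

**Remark 2 (Commutativity Is Needed).** The signed permutations of the coordinates act transitively by isometries on the orbit of $(1,2,\dots,n)$, which has $2^nn!$ points.

## 6. Nonexpansive Credal Dynamics

We return to the question of Section 1, first in support coordinates and then for the Hausdorff–Wasserstein distance.

### 6.1 Cluster Points and Cycles

**Theorem 13 (Long Run Behavior of Nonexpansive Updates).** *Let $\mathscr D\subseteq\mathscr C_X$ be determined by $n$ observables. All updates below are $d_J$-nonexpansive self-maps of $\mathscr D$.*

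*(a) If $F_1,F_2,\dots$ commute pairwise, every trajectory $\mathcal P_m=F_m(\mathcal P_{m-1})$ has at most $2^n$ Hausdorff cluster points.*

*(b) For every update $F$ and every $\mathcal P_0\in\mathscr D$, there are an integer $p\le2^n$ and a credal set $\mathcal P_\star\in\mathscr D$ of minimal period $p$ such that*
$$d_H\big(F^m(\mathcal P_0),F^m(\mathcal P_\star)\big)\longrightarrow0 .$$

*(c) If $J(\mathscr D)$ contains an axis-parallel cube of dimension $l$, every $p\in\{1,\dots,2^l\}$ is the length of a cycle of some update. In particular, if $J(\mathscr D)$ has nonempty interior, the possible periods are exactly $1,\dots,2^n$.*

*Proof.* Part (a) follows from Lemma 4 and Theorem 11, applied to $J(\mathscr D)$.

For (b), the set of cluster points is nonempty, is mapped into itself by $F$, and has at most $2^n$ elements. It therefore contains a point $\mathcal Q$ of minimal period $p\le2^n$. For some $j\in\{0,\dots,p-1\}$, the point $\mathcal Q$ is a cluster point of $(F^{mp+j}(\mathcal P_0))_m$. Choose $\mathcal P_\star$ on the cycle of $\mathcal Q$ with $F^j(\mathcal P_\star)=\mathcal Q$.

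The sequence $d_J(F^m(\mathcal P_0),F^m(\mathcal P_\star))$ is nonincreasing and has a subsequence tending to zero. So it tends to zero. Since $J^{-1}$ is uniformly continuous on $J(\mathscr D)$, the same holds for $d_H$.

Part (c) is the classical cube construction. Choose distinct vertices $v_i$, $i\in\mathbb Z_p$, of the cube. Their mutual distances all equal its side length. Hence the map $H$ with coordinates
$$H_k(y)=\min_i\big((v_{i+1})_k+\|y-v_i\|_\infty\big)$$
is nonexpansive and satisfies $H(v_i)=v_{i+1}$. Composing $H$ with the coordinatewise projection onto the cube gives a nonexpansive self-map of $J(\mathscr D)$ with the same cycle. ∎

### 6.2 Hausdorff–Wasserstein Distance

Let $d_{H,1}$ be the Hausdorff metric induced by the Wasserstein distance $W_1$. We use the support formula [4, Section 7]
$$d_{H,1}(\mathcal P,\mathcal Q)=\sup_{\operatorname{Lip}(u)\le1}|h_{\mathcal P}(u)-h_{\mathcal Q}(u)|. \tag{8}$$

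Let $Y$ be a set of $N\ge2$ labels with the discrete metric, so that $W_1$ is the total variation distance. A *2-alternating capacity* is a monotone set function $\nu$ with $\nu(\emptyset)=0$, $\nu(Y)=1$ and
$$\nu(E\cup E')+\nu(E\cap E')\le\nu(E)+\nu(E').$$
Its *core* is the credal set $\mathcal K_\nu=\{P:P(E)\le\nu(E)\text{ for all }E\subseteq Y\}$. The upper expectation of the core is the Choquet integral [5, 8, 16]:
$$h_{\mathcal K_\nu}(u)=\int_0^1\nu(\{u>a\})\,da,\qquad u:Y\to[0,1]. \tag{9}$$
Possibility measures, given by $\nu(E)=\max_{y\in E}\pi(y)$ for a contour $\pi:Y\to[0,1]$ with maximum $1$, are a special case.

**Corollary 14 (Capacity Cores and Possibility Cores).**

*(a) On the family of cores of 2-alternating capacities on $Y$, every trajectory of a $d_{H,1}$-nonexpansive update approaches a cycle. The possible cycle lengths are exactly $1,2,\dots,2^{2^N-2}$.*

*(b) On the family of possibility cores on $Y$, every trajectory of a $d_{H,1}$-nonexpansive update approaches a cycle of length at most $2^N$. Every length up to $2^{N-1}$ occurs.*

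*Proof.* Up to additive constants, the 1-Lipschitz functions on $Y$ are the functions with values in $[0,1]$. They include all indicators. By (8) and (9),
$$d_{H,1}(\mathcal K_\nu,\mathcal K_{\nu'})=\max_{\emptyset\ne E\subsetneq Y}|\nu(E)-\nu'(E)|. \tag{10}$$
The 2-alternating capacities form a compact set, so their cores form a closed family. It is determined by $2^N-2$ indicators, and $d_J=d_{H,1}$.

The capacity $\nu(E)=\sqrt{\#E/N}$ is strictly monotone, and it satisfies the 2-alternating inequality strictly for all incomparable $E,E'$. It is therefore an interior point of the range of $J$. Part (a) now follows from Theorem 13.

For possibility measures, the right-hand side of (10) equals $\|\pi-\pi'\|_\infty$. So their cores form a closed family determined by the $N$ singleton indicators, again with $d_J=d_{H,1}$. The contours that equal $1$ at a fixed label form a cube of dimension $N-1$. Theorem 13 gives (b). ∎

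**Remark 3 (Other Polyhedral Models).** Let $X$ be any finite metric space, and cover $\mathbb R^X$ by finitely many polyhedral cones. The credal sets whose support functionals are linear on each cone form a closed family. Intersect each cone with the polytope of 1-Lipschitz functions vanishing at a base point, and let $u_1,\dots,u_n$ be all the resulting vertices. The supremum in (8) is attained at one of them. Hence $d_{H,1}=d_J$ on this family, and Theorem 13 applies.

**Remark 4 (Bayesian Tilting).** Tilting by a positive likelihood preserves Hilbert's projective metric [4, Section 4.2]. On strictly positive probability vectors over $N$ labels, the pairwise log-odds embed this metric isometrically in $\ell_\infty^n$, with $n=\binom N2$. By Theorem 12, every projectively nonexpansive update of such vectors has cycles of length at most $2^{\binom N2}$.

**Remark 5 (Scope).** Neither finite determination nor commutativity can be dropped from Theorem 13. An irrational rotation of the circle acts isometrically on the full credal hyperspace, and the trajectory of a point mass has infinitely many cluster points. Switching among constant updates, which do not commute, can produce any sequence in $\mathscr D$.

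## 7. Conclusion

For credal models with $n$ support coordinates, nonexpansiveness alone confines the long run behavior to at most $2^n$ credal sets. This holds for a single update and for arbitrary switching among commuting updates, and the bound cannot be improved. It follows from a sharp estimate for abelian isometry orbits in $\ell_\infty^n$, which settles Nussbaum's conjecture.

The argument gives no rate at which the limiting cycle is approached, and it does not classify the orbits with exactly $2^n$ points. It also leaves room for smaller bounds when the range of the support coordinates has empty interior. For possibility cores, the largest period lies between $2^{N-1}$ and $2^N$, and we have not determined its exact value.
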